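# ON THE SPARSE AND STABLE ELIMINATION OF FREE NETWORK VARIABLES

Claude

*Autonomous unpublished manuscript*

Eliminating the free variables of a linear program gives positive definite normal equations without perturbing the central path. The usual methods, however, force a choice between fill-in and ill-conditioning. We prove that this choice is unnecessary when every constraint contains at most two free variables, with coefficients $\pm1$. This covers node potentials on an arbitrary network. For $m$ constraints and $0<\epsilon<1$, all free variables can be removed by a row transformation with $O(\epsilon^{-2}m\log^{11}m)$ nonzeros in total and all singular values in $[1-\epsilon,1+\epsilon]$. In particular, the real cycle space of every unweighted graph has a nearly orthonormal basis of nearly linear size. Gaussian elimination cannot achieve this even on grids, whatever the pivots and the scaling. With three free variables per constraint, every such transformation may need $\Omega(m^2)$ nonzeros.

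KEY WORDS: Free Variables, Interior Point Methods, Null Space Bases, Cycle Space

## 1 INTRODUCTION

The normal equations of an interior point method require a positive scaling factor for every variable, and the barrier function provides none for a free variable. Mészáros [17], motivated by water management models, compares the remedies. Splitting the variable destroys the dual interior. Regularization, which he proposes, perturbs the search direction and may call for iterative refinement. Elimination is exact, but it can produce instability or fill-in. His presolve therefore stops when no pivot passes both a stability test and a sparsity test. This leaves open whether the conflict belongs to the problem or only to the pivoting method.

Let $A_F$ consist of the columns of the free variables. To eliminate them is to choose a basis $Y$ of the null space of $A_F^T$, and one would like $Y$ to be both sparse and well conditioned. The same difficulty arises in all null space methods [4]. A QR factorization gives an orthonormal basis, which is generally dense. Sparse bases were studied by Coleman and Pothen [6] and by Gilbert and Heath [10], and threshold pivoting serves as a practical compromise [19].

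The classical case is that of a network whose node potentials, such as hydraulic heads or voltage angles, are free. The null space is then the cycle space, and its sparsity alone is well understood. A graph with $m$ arcs has a cycle basis of total length $O(m\log m)$, and this is optimal [13]. Bounds on the number of basis cycles through each arc are given in [7, 9, 14]. These results do not control the singular values. We know of no earlier construction for general graphs with both $m^{1+o(1)}$ nonzeros and condition number $m^{o(1)}$.

We obtain $O(\epsilon^{-2}m\log^{11}m)$ nonzeros and singular values in $[1-\epsilon,1+\epsilon]$ whenever $A_F$ has entries $0,\pm1$ and at most two nonzeros in each row. No assumption is made on degrees, planarity or separators. The basis has no redundant columns, and $A_F^TY=0$ holds exactly.

In Section 2 we describe the elimination and its graph. In Section 3 we construct orthonormal bases whose norm stays small when their entries are replaced by absolute values. In Section 4 we arrange that most basis vectors can be written with short cycles. In Section 5 we sample these cycles, prove the main theorem and apply it to the normal equations. Section 6 shows the limits of pivoting and of the theorem, and Section 7 lists what remains open.

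## 2 THE ELIMINATION AND ITS GRAPH

We study the problem

$$\min\ c_N^Tx_N+c_F^Tx_F,\qquad A_Nx_N+A_Fx_F=b,\qquad x_N\ge0, \tag{1}$$

where $A=[A_N\ A_F]$ has full row rank $m$ and the columns of $A_F$ are independent. A *null basis* is a matrix $Y$ whose columns form a basis of $\{y:A_F^Ty=0\}$. If $A_F^Ty^0=c_F$, then (1) is equivalent to

$$\min\ (c_N-A_N^Ty^0)^Tx_N+b^Ty^0,\qquad Y^TA_Nx_N=Y^Tb,\qquad x_N\ge0. \tag{2}$$

The matrix $Y^TA_N$ has full row rank. The feasible vectors $x_N$ and their objective values are unchanged, and hence so is the primal central path.

Until Section 6 we make the following assumption.

**(N)** *Every row of $A_F$ has at most two nonzeros, and these are $\pm1$.*

A zero row contributes a unit vector to the null basis and can be set aside. We therefore assume that there is none, and that $m\ge3$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{nz}(X)$ for the number of nonzeros of $X$, and $|X|$ for its entrywise absolute value. The quantity

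$$\|X\|_a=\big\|\,|X|\,\big\|$$

is a submultiplicative norm, bounded by the Frobenius norm. All constants in $O(\cdot)$ are absolute. For a set $H$ of rows let

$$Z(H)=\{y\in\mathbb R^m:\ A_F^Ty=0,\ \ y_i=0\text{ for }i\notin H\}.$$

Let $P_H$ be the orthogonal projection onto $Z(H)$, and let $I_H$ be the diagonal indicator matrix of $H$.

Graphs may have parallel arcs. Paths and cycles are simple and may traverse arcs in either direction. A cycle $C$ with a chosen direction has $|C|$ arcs and a signed incidence vector $\chi_C$. A *circulation* is an arc vector with zero net inflow at every node. By flow decomposition, every circulation can be written as

$$x=\sum_C\lambda_C\chi_C,\qquad \lambda_C>0,\qquad |x|=\sum_C\lambda_C|\chi_C|. \tag{3}$$

To treat both sign patterns in (N) we use the standard double cover. Introduce a node $0$, and nodes $+x_k$ and $-x_k$ for each free variable. Write the free part of row $i$ as a difference $p-q$ of two node labels. For example, $x_1+x_2=x_1-(-x_2)$ and $x_1=x_1-0$. Row $i$ gives an arc $i^+$ from $q$ to $p$ and an arc $i^-$ from $-q$ to $-p$. Let $G(H)$ be the graph formed by the arcs of the rows in $H$. It has no loops and at most $2m$ arcs.

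Define $T:\mathbb R^m\to\mathbb R^{2m}$ by $(Ty)_{i^\pm}=\pm y_i/\sqrt2$. Then $T^TT=I$ and $\|T\|_a=1$. The net inflow of $Ty$ is $\pm(A_F^Ty)_k/\sqrt2$ at $\pm x_k$ and zero at $0$. Thus $y\in Z(H)$ exactly when $Ty$ is a circulation on $G(H)$.

Exchanging every $i^+$ with $i^-$ takes a circulation $x$ to a circulation $x'$, and $TT^Tx=(x-x')/2$. It follows that $T^T$ maps the circulations on $G(H)$ into $Z(H)$.

We shall also need the implication

$$(P_H)_{ii}>0\quad\Longrightarrow\quad (P_H)_{ii}\ge\frac1{4m}. \tag{4}$$

To see it, take $y\in Z(H)$ with $y_i>0$ and decompose $Ty$ by (3). Some cycle has entry $1$ on $i^+$ and a nonpositive entry on $i^-$. The vector $y'=T^T\chi_C\in Z(H)$ then has $y'_i\ge1/\sqrt2$ and $\|y'\|^2\le2m$, and $(P_H)_{ii}\ge (y_i')^2/\|y'\|^2$.

## 3 ORTHONORMAL BASES WITH SMALL ABSOLUTE NORM

Our starting point is the localization of electrical flows, discovered by Schild, Rao and Srivastava [18] with a squared logarithm. The sharper form below and its entropy proof are due to Gurel-Gurevich, Nachmias and Sachdeva [11]. We include the argument for completeness.

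**Lemma 3.1.** *Consider a connected loopless graph with $\nu\ge2$ nodes and positive arc weights $w_f$. Let $g_f$ be the signed node incidence vector of arc $f$, and put*

$$L=\sum_fw_fg_fg_f^T,\qquad \Pi_{ff'}=\sqrt{w_fw_{f'}}\;g_f^TL^+g_{f'}.$$

*Then $\|\Pi\|_a\le2\ln\nu$.*

*Proof.* It suffices to bound $z^T|\Pi|z$ for a positive unit vector $z$. The numbers $\mu_x=\frac12\sum_{f\ni x}z_f^2$ form a probability distribution on the nodes. Put $M=\mathrm{diag}(\mu)$ and $K_t=\exp(-tM^{-1}L)M^{-1}$. This matrix is symmetric, its entries are positive for $t>0$, and $K_{2t}=K_tMK_t$. Its column $h=h_t^v$ at node $v$ satisfies $\sum_x\mu_xh(x)=1$ and $M\dot h=-Lh$.

Diagonalizing $M^{-1/2}LM^{-1/2}$ gives $g_f^TL^+g_{f'}=\int_0^\infty g_f^TK_tg_{f'}\,dt$. Therefore

$$z^T|\Pi|z\le2\sum_v\mu_v\int_0^\infty\Big(\sum_fz_f\sqrt{w_f}\,|g_f^Th_t^v|\Big)^2dt. \tag{5}$$

For $p,q>0$ we have $(p-q)^2\le\frac{p+q}2(p-q)(\ln p-\ln q)$. By this and the Cauchy–Schwarz inequality, the square in (5) is at most

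$$\Big(\sum_{f=xy}z_f^2\,\frac{h(x)+h(y)}2\Big)(\ln h)^TLh=(\ln h)^TLh=-\frac d{dt}\sum_x\mu_xh(x)\ln h(x).$$

The last sum equals $\ln(1/\mu_v)$ at $t=0$ and is nonnegative by Jensen's inequality. Hence (5) is at most $2\sum_v\mu_v\ln(1/\mu_v)\le2\ln\nu$. □

Let $E$ be a positive diagonal matrix of order $m$, and let $\tilde E$ repeat $E_{ii}$ on both arcs $i^\pm$. Consider the image under $\tilde E$ of the circulations on $G(H)$, and let $\tilde P$ be the orthogonal projection onto it. On each component, $\tilde P=I-\Pi$ with weights $w_f=\tilde E_{ff}^{-2}$. This image is invariant under $TT^T$, so the orthogonal projection $P_H^E$ onto $EZ(H)$ equals $T^T\tilde PT$. Consequently

$$\|P_H^E\|_a\le\alpha:=1+2\ln(4m)\qquad\text{for all }H\text{ and }E. \tag{6}$$

The freedom in $E$ turns (6) into a relative bound, which remains useful for very small columns.

**Lemma 3.2.** *There is $\gamma=O(\log^2m)$ such that, for all sets of rows $H$ and $S$,*

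$$\|P_HI_S\|_a\le\gamma\,\|P_HI_S\|.$$

*Proof.* Suppose that $P_HI_S\ne0$, and put $\Sigma=I_S/\|P_HI_S\|$. Let $V$ be an orthonormal basis of $Z(H)$, so that $\|V^T\Sigma\|=1$. For real $t$ let $E=(I+t^2\Sigma^2)^{1/2}$ and

$$\Gamma(t)=tV(I+t^2V^T\Sigma^2V)^{-1}V^T\Sigma=E^{-1}P_H^E\,(tE^{-1}\Sigma).$$

Both diagonal factors on the right have entries of modulus at most one. By (6), $\|\Gamma(t)\|_a\le\alpha$.

For $|t|\le1/2$ we have

$$\Gamma(t)=\sum_{k\ge0}(-1)^kt^{2k+1}V(V^T\Sigma^2V)^kV^T\Sigma.$$

Let $\Gamma_d$ consist of the terms with $k<d=\lceil\log_{16}m\rceil$. The remainder has spectral norm at most $4^{-d}$, and hence Frobenius norm at most one. Thus $\|\Gamma_d(t)\|_a\le\alpha+1$ on this interval.

Bernstein's inequality states that a real polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le2n\max_{|t|\le1/2}|p(t)|$. Apply it to $\Gamma_d$ composed with each linear functional of dual norm one. Since $\Gamma_d'(0)=P_H\Sigma$, we obtain $\|P_H\Sigma\|_a\le4d(\alpha+1)$. □

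Next we pass from projections to bases. The procedure is Cholesky factorization with random pivots [5], and the first potential in its analysis is that of Ahlswede and Winter [2]. The essential point is that every remainder is again a projection $P_H$.

**Lemma 3.3.** *There is $\beta=O(\log^3m)$, $\beta\ge1$, with the following property. If $H'\subseteq H$, then the orthogonal complement of $Z(H')$ in $Z(H)$ has an orthonormal basis $Q$ with at most $|H\setminus H'|$ columns and $\|Q\|_a\le\beta$.*

*Proof.* Put $S=H\setminus H'$ and start with $P=P_H$. While $W=I_SPI_S$ is nonzero, choose $i\in S$ with probability $P_{ii}/\mathrm{tr}\,W$. Append $q=Pe_i/\sqrt{P_{ii}}$ to $Q$, and replace $P$ by $P-qq^T$.

The new $P$ projects onto those vectors in the previous range that vanish at $i$. Each step therefore deletes one row from $H$. After at most $|S|$ steps we reach $P_{H'}$, and $Q$ is an orthonormal basis of the required space.

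Let $M$ be the sum of $|q||q|^T$ over the columns chosen so far, and let $p=\lceil\ln m\rceil\ge2$. Define

$$\Phi=\ln\mathrm{tr}\exp M,\qquad \Psi=\ln\big(\mathrm{tr}\,W^p+(4m)^{-p}\big).$$

We consider one step, condition on the past, and write $\theta=\|W\|/\mathrm{tr}\,W$. Since $\|PI_S\|^2=\|W\|$, Lemma 3.2 gives

$$\mathbb E\,|q||q|^T=\frac{|PI_S|\,|PI_S|^T}{\mathrm{tr}\,W}\preceq\gamma^2\theta I.$$

As $q$ is a unit vector, $\exp(|q||q|^T)\preceq I+2|q||q|^T$. The Golden–Thompson inequality $\mathrm{tr}\exp(M+M')\le\mathrm{tr}(\exp M\exp M')$ and $\ln(1+x)\le x$ now yield

$$\mathbb E\,\Delta\Phi\le2\gamma^2\theta. \tag{7}$$

The next value $W'$ of $W$ satisfies $0\preceq W'\preceq W$ and $\mathbb EW'=W-W^2/\mathrm{tr}\,W$. If $z$ is a unit eigenvector of $W'$ with eigenvalue $\lambda$, Jensen's inequality gives $z^TW^{p-1}z\ge(z^TWz)^{p-1}\ge\lambda^{p-1}$. Hence $\mathrm{tr}\,(W')^p\le\mathrm{tr}(W'W^{p-1})$, and

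$$\mathbb E\,\mathrm{tr}\,(W')^p\le\mathrm{tr}\,W^p-\frac{\mathrm{tr}\,W^{p+1}}{\mathrm{tr}\,W}.$$

By the power mean inequality,

$$\mathrm{tr}\,W^{p+1}\ge\mathrm{tr}\,W^p\,\Big(\frac{\mathrm{tr}\,W^p}m\Big)^{1/p}\ge\frac{\|W\|}3\,\mathrm{tr}\,W^p.$$

Moreover $\mathrm{tr}\,W^p\ge(4m)^{-p}$ by (4). Using $\ln(1+x)\le x$ again, we get

$$\mathbb E\,\Delta\Psi\le-\theta/6. \tag{8}$$

By (7) and (8), $\Phi+12\gamma^2\Psi$ does not increase in expectation. Initially $\Phi=\ln m$ and $\Psi\le\ln(m+1)$. At the end $\Psi=-p\ln(4m)$ and $\Phi\ge\|M\|=\|Q\|_a^2$. The number of steps is bounded, so

$$\mathbb E\|Q\|_a^2\le\ln m+12\gamma^2\big(\ln(m+1)+p\ln(4m)\big)=O(\log^6m).$$

Let $\beta^2$ be twice this bound. A run then succeeds with probability at least $1/2$. □

## 4 REPRESENTATION BY SHORT CYCLES

Dropping individual entries of $Q$ would take its columns out of the null space, so we shall drop whole cycles. This is economical only if few columns need long cycles. We arrange this by choosing the sets $H$ in Lemma 3.3.

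For a set $X$ of nodes, $\mathrm{vol}(X)$ is the sum of their degrees and $\partial X$ is the set of arcs with exactly one end in $X$. A *path system* in a connected graph consists of a root and a path $\pi_x$ from every node $x$ to the root. We call the graph *$\ell$-routable* if it has a random path system in which all paths have at most $\ell$ arcs and

$$\sum_x\deg(x)\Pr(f\in\pi_x)\le\ell\qquad\text{for every arc }f. \tag{9}$$

The next lemma is a version of the short path routing theorem of Leighton and Rao [16], proved by their region growing method.

**Lemma 4.1.** *For $0<\phi\le1$ there is an integer $\ell=O(\phi^{-1}\log m)$, $\ell\ge2$, with the following property. In a connected loopless graph with $a\le2m$ arcs, one can find in polynomial time either a distribution showing that the graph is $\ell$-routable, or a set $X$ with*

$$\mathrm{vol}(X)\le a,\qquad |\partial X|<\phi\,\mathrm{vol}(X). \tag{10}$$

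*Proof.* If any node set constructed below satisfies (10), we return it. Assume that this never happens. Given arc lengths $y_f\ge0$ with sum one, we construct a path system with $O(\phi^{-1}\log m)$ arcs per path and

$$\sum_x\deg(x)\,y(\pi_x)=O(\phi^{-1}\log m). \tag{11}$$

The minimax theorem then gives (9). The load $\sum_{x:f\in\pi_x}\deg(x)$ of an arc lies in $[0,2a]$. Thus the multiplicative weights method [3] finds the distribution, with additive error one, from polynomially many such systems.

Subdivide arc $f$ into $1+\lfloor ay_f\rfloor$ edges. The new graph has volume at most $4a$. Choose a remaining original node and grow a breadth-first ball around it in the remaining graph. Stop when the number of edges from the ball to the other remaining nodes is at most $\phi/8$ times its volume, measured in the whole subdivided graph. Remove the ball, and repeat until no original node remains.

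Each growth step multiplies the volume by at least $1+\phi/8$, so all radii are at most $r=O(\phi^{-1}\log m)$. The balls partition the original nodes, and at most $\phi a/2$ original arcs join different classes. If every class had volume at most $a$ in the original graph, the failure of (10) would give at least $\phi a$ such arcs. Hence some class $X_0$ has volume greater than $a$. We take its center as the root. Each node of $X_0$ has a path to the root inside $X_0$ with at most $r$ arcs and $y$-length at most $r/a$.

The other nodes are attached in rounds $t=0,1,\dots$. Let $X'_t$ be the set of nodes unattached before round $t$, so that $\mathrm{vol}(X'_t)<a$. Each arc has a residual length, initially $y_f$. Let $\theta_t$ be a median of the residual lengths on $\partial X'_t$, and decrease each of these lengths by $\theta_t$, stopping at zero. Attach every node of $X'_t$ that meets a boundary arc of residual length zero, using one such arc.

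At least half of the boundary arcs reach zero. Thus $\mathrm{vol}(X'_{t+1})\le(1-\phi/2)\mathrm{vol}(X'_t)$, and there are $O(\phi^{-1}\log m)$ rounds. This bounds the number of arcs in the paths. At least half of the boundary arcs lose the full amount $\theta_t$, and the total length is one. Therefore

$$\sum_t\theta_t\,\mathrm{vol}(X'_t)\le\frac1\phi\sum_t\theta_t\,|\partial X'_t|\le\frac2\phi.$$

An arc is shortened only after one of its ends has been attached. By induction, a node attached in round $t$ reaches $X_0$ by a path of $y$-length at most $\theta_0+\dots+\theta_t$. The left side of (11) is consequently at most $2r+2/\phi$. □

Repeated cutting, with the usual charging argument for expander decompositions [12], gives the sets we need.

**Lemma 4.2.** *Let $J=\lceil\log_2(4m)\rceil$. There are sets*

$$\{1,\dots,m\}=H_0\supseteq H_1\supseteq\dots\supseteq H_{J+1}=\emptyset$$

*and integers $\ell_t\ge2$ such that, for $0\le t\le J$, every component of $G(H_t)$ is $\ell_t$-routable and*

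$$\ell_t\,|H_t\setminus H_{t+1}|=O(m\log^2m). \tag{12}$$

*Proof.* Put $\phi_t=2^{t-J}$ and take $\ell_t$ from Lemma 4.1. Since $\phi_0\le1/(4m)$, no set in a component of $G(H_0)$ satisfies (10) with $\phi_0$.

For $1\le t\le J$, start from $H_{t-1}$ and apply Lemma 4.1 with $\phi_t$ to the current components. Whenever it returns a set $X$, delete the rows that have an arc in $\partial X$, and start again on the remaining graph. Let $H_t$ be the set of rows left when all components have been found routable.

Pay for each deletion by charging $\phi_t$ to every arc end in $X$. If a charged arc end survives, the volume of its component is at least halved. Each of the $4m$ arc ends is thus charged at most $J$ times, and $|H_{t-1}\setminus H_t|\le4mJ\phi_t$. This proves (12) for $t<J$. For $t=J$ it follows from $\ell_J=O(\log m)$. □

The following step adapts the flow shortening idea of Kolman and Scheideler [15]. Here the circulation itself is preserved exactly, and the cost is measured in the spectral norm.

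**Lemma 4.3.** *Suppose that every component of $G(H)$ is $\ell$-routable, where $\ell\ge2$ is an integer. Let the columns $x_j$ of $X$ be circulations on $G(H)$. Then there are representations*

$$x_j=\sum_{|C|\le3\ell}\lambda_{Cj}\chi_C,\qquad\lambda_{Cj}\ge0,$$

*whose usage matrix $U_{fj}=\sum_{C\ni f}\lambda_{Cj}$ satisfies $\|U\|\le5\|X\|_a$.*

*Proof.* For an arc $f'$ with ends $x$ and $y$, put

$$R_{ff'}=\tfrac12\big(\Pr(f\in\pi_x)+\Pr(f\in\pi_y)\big).$$

The column sums of $R$ are at most $\ell$ by the bound on path lengths. The row sums are at most $\ell$ by (9). Hence $\|R\|\le\ell$.

Decompose each column by (3), and keep the cycles with at most $\ell$ arcs. Cut a longer cycle $C$ into $\lceil|C|/\ell\rceil$ segments of at most $\ell$ arcs, and rotate the cutting pattern uniformly at random. Each node of $C$ is a cut point with probability at most $2/\ell$.

Independently, draw a path system in the component of $C$. Close every segment through the root, using the paths of its two ends. The resulting closed walks have at most $3\ell$ arcs. Their flow vectors sum to $\chi_C$, because the path of each cut point is traversed once in each direction. The expected number of traversals of an arc $f$ is at most

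$$|\chi_C|_f+\frac4\ell\sum_{x\text{ on }C}\Pr(f\in\pi_x)=\Big(\big(I+\tfrac4\ell R\big)|\chi_C|\Big)_f.$$

Decompose the flow vector of each walk by (3), which does not increase the usage of any arc. Then average over the random choices. Summing over the original cycles gives $U\le(I+4R/\ell)|X|$ entrywise, and the norm bound follows. □

## 5 THE SPARSE BASIS AND ITS PROPERTIES

Random sampling of matrix entries is a known way to preserve a matrix in the spectral norm [1]. We sample pairs consisting of a cycle and a column. We use the matrix Bernstein inequality [20, Theorem 1.6]. It concerns independent $d_1\times d_2$ random matrices $\Xi_s$ with mean zero and $\|\Xi_s\|\le r$. If both $\sum_s\mathbb E\,\Xi_s\Xi_s^T$ and $\sum_s\mathbb E\,\Xi_s^T\Xi_s$ have norm at most $\sigma^2$, then

$$\Pr\Big(\Big\|\sum_s\Xi_s\Big\|\ge\delta\Big)\le(d_1+d_2)\exp\Big(\frac{-\delta^2/2}{\sigma^2+r\delta/3}\Big). \tag{13}$$

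**Lemma 5.1.** *Let $X$ have $2m$ rows and $k\le m$ columns $x_j=\sum_C\lambda_{Cj}\chi_C$, where $\lambda_{Cj}\ge0$ and all cycles have at most $L$ arcs. Suppose that the usage matrix satisfies $\|U\|\le\eta$, where $\eta\ge1$. For $0<\delta<1$ there is a matrix $\tilde X$, whose columns are combinations of the same cycles, with*

$$\|\tilde X-X\|\le\delta,\qquad \mathrm{nz}(\tilde X)=O\big(\eta^2\delta^{-2}(m+kL)\log m\big).$$

*Proof.* Let $\hat U=\begin{bmatrix}0&U\\U^T&0\end{bmatrix}$. The two blocks $u,v$ of the vector $\sum_{s\ge0}(\hat U/2\eta)^s\mathbf 1$ are positive and satisfy

$$Uv\le2\eta u,\qquad U^Tu\le2\eta v. \tag{14}$$

Write $u(C)=\sum_{f\in C}u_f$. The Cauchy–Schwarz inequality gives

$$\chi_C\chi_C^T\preceq u(C)\sum_{f\in C}\frac{e_fe_f^T}{u_f},\qquad \frac{|C|^2}{u(C)}\le\sum_{f\in C}\frac1{u_f}. \tag{15}$$

Put $K=5\eta\delta^{-2}\ln(12m)$. Keep each nonzero term $\lambda_{Cj}\chi_Ce_j^T$ independently with probability

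$$p_{Cj}=\min\Big\{1,\ K\lambda_{Cj}\Big(\frac{u(C)}{v_j}+\frac{|C|\,v_j}{u(C)}\Big)\Big\}, \tag{16}$$

and divide each kept term by its probability. Their sum is $\tilde X$. Let $\Xi_{Cj}$ be the error contributed by one term. It has mean zero, and it vanishes if $p_{Cj}=1$.

If $p_{Cj}<1$, then $p_{Cj}\ge2K\lambda_{Cj}\sqrt{|C|}$, so $\|\Xi_{Cj}\|\le1/(2K)$. The first summand in (16), with (15) and (14), gives

$$\sum_{C,j}\mathbb E\,\Xi_{Cj}\Xi_{Cj}^T\preceq\sum_{C,j}\frac{\lambda_{Cj}v_j}{K\,u(C)}\chi_C\chi_C^T\preceq\sum_f\frac{(Uv)_f}{Ku_f}e_fe_f^T\preceq\frac{2\eta}KI.$$

The second summand gives

$$\sum_{C,j}\mathbb E\,\Xi_{Cj}^T\Xi_{Cj}\preceq\sum_{C,j}\frac{\lambda_{Cj}u(C)}{Kv_j}e_je_j^T=\sum_j\frac{(U^Tu)_j}{Kv_j}e_je_j^T\preceq\frac{2\eta}KI.$$

By (13), the error exceeds $\delta$ with probability at most $3m\exp(-K\delta^2/(5\eta))=1/4$.

To count nonzeros, use $|C|\le L$ for the first summand and (15) for the second:

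$$\mathbb E\,\mathrm{nz}(\tilde X)\le\sum_{C,j}p_{Cj}|C|\le KL\sum_j\frac{(U^Tu)_j}{v_j}+K\sum_f\frac{(Uv)_f}{u_f}\le2\eta K(kL+2m).$$

The count exceeds twice this bound with probability at most $1/2$. Both conclusions therefore hold with probability at least $1/4$. □

**Theorem 5.2.** *Let $A_F$ have $m\ge3$ rows and satisfy (N), and let $0<\epsilon<1$. There is a null basis $Y$ with all singular values in $[1-\epsilon,1+\epsilon]$ and*

$$\mathrm{nz}(Y)=O(\epsilon^{-2}m\log^{11}m).$$

*A randomized algorithm finds it in an expected polynomial number of operations in exact real arithmetic.*

*Proof.* Take the sets of Lemma 4.2. For $0\le t\le J$, apply Lemma 3.3 to $H_{t+1}\subseteq H_t$. This gives a matrix $Q_t$ with $k_t\le|H_t\setminus H_{t+1}|$ columns. Then $Q=[Q_0\ \cdots\ Q_J]$ is an orthonormal null basis.

The columns of $X_t=TQ_t$ are circulations on $G(H_t)$, and $\|X_t\|_a\le\beta$. By Lemma 4.3 we may apply Lemma 5.1 with

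$$L=3\ell_t,\qquad\eta=5\beta,\qquad\delta=\epsilon/\sqrt{J+1}.$$

Put $Y_t=T^T\tilde X_t$. Its columns lie in $Z(H_t)$, and

$$\|Y_t-Q_t\|=\|T^T(\tilde X_t-X_t)\|\le\delta.$$

By (12),

$$\mathrm{nz}(Y_t)\le\mathrm{nz}(\tilde X_t)=O\big(\log^6m\cdot\epsilon^{-2}\log m\cdot m\log^2m\cdot\log m\big).$$

Summing over the $J+1$ blocks gives the stated count for $Y=[Y_0\ \cdots\ Y_J]$. Furthermore

$$\|Y-Q\|^2\le\sum_t\|Y_t-Q_t\|^2\le\epsilon^2,$$

which gives the bounds on the singular values. In particular $Y$ has full column rank. It has as many columns as $Q$, so it is a null basis.

The distributions of Lemma 4.1 have polynomial support, and (3) needs at most $2m$ cycles. The representations in Lemma 4.3 can therefore be listed in polynomial time. The random steps in Lemmas 3.3 and 5.1 succeed with constant probability, and each can be checked and repeated. □

Taking $A_F$ to be an arc-node incidence matrix, with one node of each component omitted, gives the statement on cycle spaces in the abstract. For interior point methods the consequence is as follows.

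**Corollary 5.3.** *Suppose that (N) holds and that every row of $A_N$ has at most $\rho$ nonzeros. With $Y$ from Theorem 5.2, the constraint matrix $B=Y^TA_N$ of (2) has $O(\rho\,\epsilon^{-2}m\log^{11}m)$ nonzeros. For every positive diagonal matrix $D=\mathrm{diag}(D_N,D_F)$,*

$$\mathrm{cond}(BD_N^{-1}B^T)\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2\mathrm{cond}(AD^{-1}A^T). \tag{17}$$

*Proof.* Each nonzero of $Y$ creates at most $\rho$ nonzeros of $B$. Since $Y^TA_F=0$, we have $BD_N^{-1}B^T=Y^T(AD^{-1}A^T)Y$. Comparing Rayleigh quotients gives (17). □

Splitting and the regularization of [17] both produce a matrix $AD^{-1}A^T$, with particular choices of $D_F$. One transformation, computed before the iterations start, is thus within the factor in (17) of the best possible $D_F$ for every $D_N$. It introduces no regularization error.

## 6 LIMITS OF PIVOTING AND OF THE THEOREM

We first show that no pivot rule can give Theorem 5.2.

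**Proposition 6.1.** *Let $A_F$ be the arc-node incidence matrix of a square grid with $k\times k$ cells, $k$ odd, with one node omitted. Every null basis obtained by Gaussian elimination of the free variables has condition number at least $m^{1/4}/3$, under every scaling of its columns.*

*Proof.* The pivot rows form a spanning tree. The columns of $Y$ are $s_i\chi_{C_i}$, where $C_i$ is the fundamental cycle of a nontree arc $i$ and $s_i\ne0$.

The nontree arcs form a spanning tree of the planar dual. Follow this tree from the central cell to the outer face, and let $i$ be the last arc crossed. Then $C_i$ contains a boundary arc and encloses the central cell, so $|C_i|\ge k+1$. Hence $\sigma_{\max}(Y)\ge|s_i|\sqrt{k+1}$.

Let $P$ be the orthogonal projection onto the range of $Y$. Arc $i$ lies on a cycle of length four, so $\|Pe_i\|\ge1/2$. Only one column of $Y$ is nonzero at $i$, so $\|Y^TPe_i\|=\|Y^Te_i\|=|s_i|$. Thus $\sigma_{\min}(Y)\le2|s_i|$. The claim follows from $m=2k(k+1)$. □

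A logarithmic factor in Theorem 5.2 is necessary even without any condition on the singular values. There are cubic graphs of girth $\Omega(\log m)$, and each of their more than $m/3$ basis vectors has a cycle in its support.

Beyond (N), both fill-in and the conflict between fill-in and stability can be unavoidable. Part (a) below is a direct consequence of the existence of good low-density codes.

**Proposition 6.2.** *There is $c>0$ such that the following hold for infinitely many $m$.*

*(a) There is a $0/1$ matrix $A_F$ with $m$ rows and at most three nonzeros per row for which every null basis has at least $cm^2$ nonzeros.*

*(b) For every $\kappa\ge1$ there is a real matrix with at most $3m/2$ rows and at most three nonzeros per row that has a null basis with at most $4m$ nonzeros, while every null basis of condition number at most $\kappa$ has at least $cm^2$ nonzeros.*

*Proof.* By Gallager [8], for some $c>0$ and infinitely many $m$ there is a $0/1$ matrix of size $m\times m/2$, with three ones per row, in which every set of fewer than $2cm$ rows is independent modulo 2. Such rows are also independent over the reals. Let $A_F$ consist of a maximal set of columns that are independent over the reals. The null space of $A_F^T$ has dimension at least $m/2$, and each of its nonzero vectors has at least $2cm$ nonzeros. This proves (a).

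For (b), append the rows $tI$ to $A_F$, where $t>0$. The vectors $(e_i,-A_F^Te_i/t)$ form a null basis with at most $4m$ nonzeros. Suppose that for a sequence $t\to0$ there were null bases with condition number at most $\kappa$ and fewer than $cm^2$ nonzeros. Normalize them to norm one and pass to a convergent subsequence. The limit has full column rank and fewer than $cm^2$ nonzeros. It is a null basis for $t=0$, because the dimension of the null space does not change. Its first $m$ rows then have columns spanning the null space in (a), which is a contradiction. □

## 7 CONCLUDING REMARKS

When each constraint has at most two free variables with coefficients $\pm1$, all of them can be eliminated by a nearly orthonormal transformation of nearly linear size. The construction differs from pivoting in that a new constraint is a weighted combination of cycles rather than a single fundamental cycle. Rounding the weights of these cycles does not destroy the identity $A_F^TY=0$.

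The result has several limits. The exponent 11 has not been optimized, the algorithm is not proposed as a practical presolve routine, and we report no experiments. We bound the total number of nonzeros of $Y$ and of the new constraint matrix. We do not bound the largest column count of that matrix or the fill-in of its Cholesky factor.

Three extensions remain open. The first is a polylogarithmic bound on every row of $Y$, which would remove the dependence on the longest row in Corollary 5.3. The second is Theorem 5.2 for arbitrarily scaled rows of $A_F$. The third is the case of a general totally unimodular $A_F$.
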